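# DIMENSION-FREE ESTIMATES FOR THE UNIFORM APPROXIMATION OF SOBOLEV FUNCTIONS BY GAUSSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VC dimension is removed from Girosi's sup-norm error bound and from its $L^p$ extension. For $1\le p<\infty$ and $s>d/p$, each function in the unit ball of $\mathcal L_s^p(\mathbb R^d)$ is approximated on all of $\mathbb R^d$, to within $\epsilon$ times the Sobolev embedding constant, by $C_p\,\epsilon^{-\max(p,2)}\ln^2(2/\epsilon)$ Gaussians. The constant $C_p$ depends on neither $d$ nor $s$. The same estimate holds for every kernel space generated by a positive mixture of centered Gaussians. For $1<p<\infty$ the exponent is optimal.

*Key words and phrases.* Approximation; curse of dimensionality; Gaussian; hypercontractivity; Sobolev space; VC dimension.

## 1. Introduction

Girosi [2] used statistical learning theory to approximate functions in the Sobolev space $\mathcal L^1_s(\mathbb R^d)$, $s>d$, by $n$ Gaussians. His uniform error bound has order $\sqrt{(h/n)\ln(n/h)}$, where $h=d+1$ is a VC dimension. Kon, Raphael and Williams [10] obtained a bound of this form for $\mathcal L^p_s(\mathbb R^d)$, $1\le p<\infty$, with $h=d+2$. They assume $s>d+2-2/p$ and measure the error with the weight $\exp(-\pi|\mathbf x|^2)$. The question behind both papers is how fast the number of Gaussians must grow with $d$.

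We show that it need not grow at all. For this to be meaningful, the error must be compared with the worst error of the zero approximant on the unit ball, which can itself be very small in high dimension. That number is the embedding constant $\|G_s\|_{L^q}$, where $G_s$ is the Bessel kernel and $1/p+1/q=1$. We prove that each $f\in\mathcal L^p_s(\mathbb R^d)$ admits a linear combination $S$ of $n$ Gaussians with

$$\|f-S\|_{L^\infty}\le C_p\,\|G_s\|_{L^q}\,\|f\|_{\mathcal L^p_s}\left(\frac{\ln^2 n}{n}\right)^{1/\max(p,2)}. \tag{1}$$

There is no weight, every $s>d/p$ is allowed, and $C_p$ depends on $p$ alone. The logarithm can be dropped if the Gaussians are replaced by translates of one suitable radial function. It can also be dropped for Gaussians when $p\le2$ and $s/d$ stays away from $1/p$. For $p\ge2$ the exponent in (1) is optimal in every dimension. For $1<p<2$, a better exponent forces a constant exponential in $d$.

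Gnecco and Sanguineti [3] sharpened Girosi's bound by means of Rademacher complexity, retaining the factor $\sqrt h$. Kainen, Kůrková and Sanguineti [7] studied the dependence on $d$ of the $L^2$ error. Mhaskar and Mao [12] give uniform bounds for integrals against finite measures, with constants polynomial in $d$. Hangelbroek and Ron [5] obtain rates $n^{-s/d}$ for Gaussians, with constants depending on $d$. Dimension-free bounds for translates of one positive definite kernel are known in two Hilbert space settings: kernel means (see [16]) and native spaces (see [21]). These correspond to $p=1$ and $p=2$, with Bessel kernels as the approximating functions. We know of no earlier dimension-free bound for other $p$, nor for Gaussian approximation of Sobolev balls for any $p$.

Our method does not sample the integral representation of $f$. Its main ingredient bounds the $L^q$ norm of a kernel sum by quadratic forms attached to Gaussians of other variances. This inequality comes from hypercontractivity when $p\le2$ and from complex interpolation when $p>2$. A perceptron argument then turns it into an approximation.

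Section 2 contains definitions and background. The estimate for general kernel spaces is Theorem 2 in Section 3. Section 4 treats Sobolev spaces (Corollary 7), arbitrary Gaussian mixtures (Corollary 8) and lower bounds (Theorem 9).

## 2. Background and Definitions

Throughout, $1\le p<\infty$, $\frac1p+\frac1q=1$, and

$$p^*=\max(p,2),\qquad \theta=2/p^*.$$

Positive constants $C,c$ are absolute, while $C_p,c_p$ depend only on $p$. Their values may change from line to line. The functions to be approximated are real, and $C_0(\mathbb R^d)$ is the space of continuous functions vanishing at infinity. For $v>0$ let

$$g_v(\mathbf x)=e^{-|\mathbf x|^2/(2v)},\qquad h_v=(2\pi v)^{-d/2}g_v .$$

Then $h_u*h_v=h_{u+v}$ and

$$\|h_v\|_{L^q}=(2\pi v)^{-d/(2p)}q^{-d/(2q)}, \tag{2}$$

where the last factor is $1$ for $q=\infty$.

**Definition 1.** *Let $\mathcal G_n$ be the set of sums $\sum_{i=1}^n c_i\,g_{v_i}(\mathbf x-\mathbf t_i)$ with $c_i\in\mathbb R$, $v_i>0$, $\mathbf t_i\in\mathbb R^d$. We write*

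$$E_n(f)=\inf_{S\in\mathcal G_n}\|f-S\|_{L^\infty(\mathbb R^d)}.$$

**Definition 2.** *A mixture kernel is a function $K=\int_0^\infty h_v\,d\nu(v)$ belonging to $L^q(\mathbb R^d)$, where $\nu\ne0$ is a positive Borel measure on $(0,\infty)$. Its kernel space is $F_K=\{K*\lambda:\lambda\in L^p(\mathbb R^d)\}$.*

Bessel, heat and Poisson kernels are examples, as are inverse multiquadrics in $L^q$. We have $F_K\subset C_0(\mathbb R^d)$. This is standard for $p>1$. For $p=1$, monotone convergence gives $K(0)=\|K\|_{L^\infty}$, and dominated convergence then gives $K\in C_0(\mathbb R^d)$. In all cases the supremum of $\|K*\lambda\|_{L^\infty}$ over $\|\lambda\|_{L^p}\le1$ is $\|K\|_{L^q}$.

**Definition 3.** *Let $\mathcal M$ be the space of finitely supported real measures $\mu=\sum_k c_k\delta_{\mathbf x_k}$, with total variation norm $\|\mu\|_1$. Put $\mu(f)=\sum_kc_kf(\mathbf x_k)$ and*

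$$Q_v(\mu)=\sum_{k,l}c_kc_l\,g_v(\mathbf x_k-\mathbf x_l),\qquad \|\mu\|_*=\sup_{v>0}Q_v(\mu)^{1/2}.$$

The quadratic form $Q_v$ is positive semidefinite, since

$$Q_v(\mu)=\Big(\frac v{2\pi}\Big)^{d/2}\int\Big|\sum_kc_ke^{i\xi\cdot\mathbf x_k}\Big|^2e^{-v|\xi|^2/2}\,d\xi. \tag{3}$$

In learning theory $\|\cdot\|_*$ is known as the generalized maximum mean discrepancy [17]. It is dual to the class of Gaussian reproducing kernel balls with flexible variance studied in [22].

We use the following theorem, in which $d\gamma=h_1(\mathbf y)\,d\mathbf y$.

**Theorem 1.** *(Hypercontractivity Theorem, Nelson [14].) Let $2\le q<\infty$, $a=(q-1)^{-1/2}$ and $TV(\mathbf y)=\int V(a\mathbf y+\sqrt{1-a^2}\,\mathbf z)\,d\gamma(\mathbf z)$. In every dimension, $\|TV\|_{L^q(\gamma)}\le\|V\|_{L^2(\gamma)}$.*

We divide the variances into short blocks. For $j\in\mathbb Z$ let

$$\tau_j=e^{j/\sqrt d},\qquad I_j=[\tau_j,\tau_{j+1}),\qquad K_j=\int_{I_j}h_v\,d\nu(v),\qquad w_j=\int_{I_j}\|h_v\|_{L^q}\,d\nu(v).$$

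Hoeffding's lemma [6] states that $\mathbb E\,e^{X-\mathbb EX}\le e^{L^2/8}$ when $X$ takes values in an interval of length $L$. For a two-valued $X$ it gives

$$\left(\frac{au+(1-a)v}{u^av^{1-a}}\right)^{d/2}\le e^{1/16}\qquad\text{if } 0\le a\le1,\quad|\ln(u/v)|\le d^{-1/2}. \tag{4}$$

Let $p>1$ and $u=(p-1)\tau_j$. By (2) and (4), for $v\in I_j$,

$$\frac{h_{u+v}(0)}{\|h_v\|_{L^q}\|h_u\|_{L^p}}=\left(\frac{v^{1/p}\tau_j^{1/q}}{v/p+\tau_j/q}\right)^{d/2}\ge e^{-1/16}.$$

Consequently

$$\int K_j\,h_u\,d\mathbf x=\int_{I_j}h_{u+v}(0)\,d\nu(v)\ge e^{-1/16}w_j\|h_u\|_{L^p}. \tag{5}$$

The inequalities of Hölder and Minkowski now show that

$$e^{-1/16}w_j\le\|K_j\|_{L^q}\le w_j. \tag{6}$$

This also holds for $p=1$, where $\|K_j\|_{L^\infty}=w_j$.

## 3. Removing the VC Dimension from Girosi's Estimate

**Theorem 2.** *Let $1\le p<\infty$, $d\ge1$ and $n\ge2$. Let $K$ be a mixture kernel on $\mathbb R^d$, and let $f=K*\lambda$ with $\lambda\in L^p(\mathbb R^d)$.*

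*(i) The error of approximation by $n$ Gaussians satisfies*

$$E_n(f)\le C_p\,\|K\|_{L^q}\|\lambda\|_{L^p}\left(\frac{\ln^2n}{n}\right)^{1/p^*}.$$

*(ii) Let $\epsilon=C_p\|K\|_{L^q}\|\lambda\|_{L^p}\,n^{-1/p^*}$. There exist a positive measure $\rho$ of mass at most $1$ on $(0,\infty)$, points $\mathbf t_1,\dots,\mathbf t_m$ with $m\le n$, and signs $c_i=\pm1$, such that $\Phi=\int g_v\,d\rho(v)$ satisfies*

$$\Big\|f(\mathbf x)-\epsilon\sum_{i=1}^mc_i\,\Phi(\mathbf x-\mathbf t_i)\Big\|_{L^\infty}\le4\epsilon .$$

The proof uses four propositions. The first two establish the basic inequality, beginning with a single Gaussian.

**Proposition 3.** *For $v>0$ and $\mu\in\mathcal M$,*

$$\|h_v*\mu\|_{L^q}\le\|h_v\|_{L^q}\,\|\mu\|_1^{1-\theta}\|\mu\|_*^{\theta}. \tag{7}$$

*For $1\le p\le2$ one has the stronger estimate*

$$\|h_v*\mu\|_{L^q}\le\|h_v\|_{L^q}\,Q_{pv}(\mu)^{1/2}. \tag{8}$$

**Proof:** For $p=1$, (8) is the Cauchy–Schwarz inequality for $Q_v$, applied to $\mu$ and $\delta_{\mathbf x}$. Let $p>1$. After a dilation we may assume $v=q$, so that $h_v/\|h_v\|_{L^q}=h_1^{1/q}$. For complex $z$ define

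$$F_z(\mathbf y)=\sum_kc_k\,h_1(\mathbf y-\mathbf x_k)^z .$$

We must estimate $\|F_{1/q}\|_{L^q}$.

*Step 1: $1<p\le2$.* Write $\chi_{\mathbf b}(\mathbf y)=\exp(\mathbf b\cdot\mathbf y-|\mathbf b|^2/2)$. In the notation of Theorem 1,

$$T\chi_{\mathbf b}=\chi_{a\mathbf b},\qquad \int\chi_{\mathbf b}\chi_{\mathbf b'}\,d\gamma=e^{\mathbf b\cdot\mathbf b'}.$$

Expanding the squares in $F_{1/q}$ gives

$$F_{1/q}=h_1^{1/q}\sum_kc_k\,e^{-|\mathbf x_k|^2/(2pq)}\chi_{\mathbf x_k/q}=h_1^{1/q}\,TV,$$

where $V=\sum_kc_k\,e^{-|\mathbf x_k|^2/(2pq)}\chi_{\mathbf x_k/(aq)}$. Since $(aq)^2=pq$,

$$\|V\|_{L^2(\gamma)}^2=\sum_{k,l}c_kc_l\exp\Big(-\frac{|\mathbf x_k-\mathbf x_l|^2}{2pq}\Big)=Q_{pq}(\mu).$$

Theorem 1 now gives (8). This implies (7), because $\theta=1$.

*Step 2: $p>2$.* If $\operatorname{Re}z=1$, then $\|F_z\|_{L^1}\le\|\mu\|_1$. Next let $z=\frac12+i\tau$ and $\mathbf b=(\mathbf x_k-\mathbf x_l)/2$. Centering the integral at the midpoint of $\mathbf x_k$ and $\mathbf x_l$, we find

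$$\int h_1(\mathbf y-\mathbf x_k)^z\,h_1(\mathbf y-\mathbf x_l)^{\bar z}\,d\mathbf y=e^{-|\mathbf b|^2/2}\int e^{2i\tau\mathbf b\cdot\mathbf y}\,d\gamma(\mathbf y)=e^{-(1+4\tau^2)|\mathbf b|^2/2}.$$

Thus $\|F_z\|_{L^2}^2=Q_{4/(1+4\tau^2)}(\mu)\le\|\mu\|_*^2$.

We interpolate as in Stein [18]. Let $\varphi$ be a real simple function with $\|\varphi\|_{L^p}=1$, and put

$$H(z)=\int_{\{\varphi\ne0\}}F_z\,|\varphi|^{p(1-z)}\operatorname{sgn}\varphi\;d\mathbf y .$$

This function is entire and bounded on the strip $\frac12\le\operatorname{Re}z\le1$. Its modulus is at most $\|\mu\|_1$ on the right edge and at most $\|\mu\|_*$ on the left edge. Since $1/q=(1-\theta)+\theta/2$, the three lines theorem gives

$$\Big|\int F_{1/q}\,\varphi\Big|=|H(1/q)|\le\|\mu\|_1^{1-\theta}\|\mu\|_*^\theta .$$

Taking the supremum over $\varphi$ proves (7). ■

Integrating (7) against $\nu$ would give the constant $\sum_jw_j$, which can be much larger than $\|K\|_{L^q}$. We avoid this loss by showing that distant blocks barely interact. The device of pairing the two extreme scales in Step 2 below is familiar from refined Sobolev inequalities; see [9].

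**Proposition 4.** *For every mixture kernel $K$ and every $\mu\in\mathcal M$,*

$$\|K*\mu\|_{L^q}\le C_p\,\|K\|_{L^q}\,\|\mu\|_1^{1-\theta}\|\mu\|_*^\theta. \tag{9}$$

**Proof:** For $p=1$, integrate (7) and use $\int h_v(0)\,d\nu=\|K\|_{L^\infty}$. For $p=2$,

$$\|K*\mu\|_{L^2}^2=\iint h_{u+v}(0)\,Q_{u+v}(\mu)\,d\nu(u)\,d\nu(v)\le\|K\|_{L^2}^2\|\mu\|_*^2 .$$

In the remaining cases put

$$\beta=1/q,\qquad b=\tfrac12\operatorname{dist}\big(\beta,\{0,\tfrac12,1\}\big),\qquad \eta=b/\sqrt d,\qquad 1/q_\pm=\beta\pm\eta .$$

Then $0<b\le\min(\beta/2,1/8)$. Write $D=\|\mu\|_1^{1-\theta}\|\mu\|_*^\theta$ and $U_j=|K_j*\mu|$. By (7), $\|U_j\|_{L^q}\le Dw_j$.

*Step 1.* We claim that for $i\le j$,

$$\|U_iU_j\|_{L^{q/2}}\le2D^2w_iw_j\,e^{-b(j-i)/2}. \tag{10}$$

Let $D_\pm$ be the quantity $D$ formed with the exponent $q_\pm$. Since $\theta=\min(1,2-2\beta)$ is affine in $\beta$ on each side of $\frac12$, we have $D_+D_-=D^2$.

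Let $\psi(x)=x\ln x$. On $[\beta-\eta,\beta+\eta]$ we have $\psi''\le2/\beta$, so

$$R:=\frac d2\big(\psi(\beta+\eta)+\psi(\beta-\eta)-2\psi(\beta)\big)\le\frac{d\eta^2}{\beta}\le\frac b2 .$$

For $u\in I_i$ and $v\in I_j$, formula (2) therefore gives

$$\frac{\|h_u\|_{L^{q_+}}\|h_v\|_{L^{q_-}}}{\|h_u\|_{L^q}\|h_v\|_{L^q}}=e^R\Big(\frac uv\Big)^{d\eta/2}\le e^{b}e^{-b(j-i)/2}\le2e^{-b(j-i)/2}.$$

By Hölder's inequality, Minkowski's inequality and (7) with exponents $q_\pm$,

$$\|U_iU_j\|_{L^{q/2}}\le\|U_i\|_{L^{q_+}}\|U_j\|_{L^{q_-}}\le D^2\int_{I_i}\int_{I_j}\|h_u\|_{L^{q_+}}\|h_v\|_{L^{q_-}}\,d\nu(v)\,d\nu(u).$$

This proves (10).

*Step 2.* Let $m=\lceil q\rceil\ge2$ and $a=q/m\le1$. Pointwise,

$$\Big(\sum_jU_j\Big)^q\le\Big(\sum_jU_j^a\Big)^m=\sum_{j_1,\dots,j_m}\ \prod_{l=1}^mU_{j_l}^a .$$

Consider a term for which $\max_lj_l-\min_lj_l=L$. Pair a factor of smallest index with another factor of largest index. Apply Hölder's inequality, with exponent $m/2$ for this pair and exponent $m$ for each remaining factor. By (10),

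$$\int\prod_lU_{j_l}^a\le2D^qe^{-abL/2}\prod_lw_{j_l}^{q/m}\le2D^qe^{-abL/2}\,\frac1m\sum_lw_{j_l}^q .$$

Once one entry is fixed, at most $(2L+1)^{m-1}$ tuples have a given $L$. Hence

$$\|K*\mu\|_{L^q}^q\le2D^q\sum_{L\ge0}(2L+1)^{m-1}e^{-abL/2}\sum_jw_j^q .$$

The sum over $L$ depends only on $p$. Finally, since the $K_j$ are nonnegative, (6) gives

$$\sum_jw_j^q\le e^{q/16}\sum_j\|K_j\|_{L^q}^q\le e^{q/16}\|K\|_{L^q}^q. \qquad ■$$

Next we pass from an inequality for measures to an approximation. Let $g_0$ be the characteristic function of $\{0\}$, and let $g_\infty=1$. Then $v\mapsto Q_v(\mu)$ is continuous on the compact interval $[0,\infty]$. For a probability measure $\rho$ on $[0,\infty]$ put

$$\Phi_\rho=\int g_v\,d\rho(v),\qquad Q_\rho=\int Q_v\,d\rho(v).$$

Part (a) below is a version of Novikoff's perceptron argument [15]. The minimax choice of kernel in part (b) is in the spirit of [13].

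**Proposition 5.** *Let $f\in C_0(\mathbb R^d)$, and let $\epsilon,N$ be positive real numbers.*

*(a) Suppose $\mu(f)\le\epsilon\|\mu\|_1+\epsilon\sqrt{NQ_\rho(\mu)}$ for all $\mu\in\mathcal M$. Then some $\mu=\sum_{i=1}^m\pm\delta_{\mathbf t_i}$ with $0\le m\le N$ satisfies $|f-\epsilon\,\Phi_\rho*\mu|\le2\epsilon$ everywhere.*

*(b) Suppose $\mu(f)\le\epsilon\|\mu\|_1+\epsilon\sqrt N\|\mu\|_*$ for all $\mu\in\mathcal M$. Then $\|f-\epsilon\,\Phi*\mu\|_{L^\infty}\le4\epsilon$ for some $\mu$ of the same form and some $\Phi$ as in Theorem 2(ii).*

**Proof:** (a) Start with $\mu=0$. As long as the residual $f-\epsilon\Phi_\rho*\mu$ exceeds $2\epsilon$ in modulus at some point $\mathbf t$, replace $\mu$ by $\mu+c\delta_{\mathbf t}$, where $c$ is the sign of the residual at $\mathbf t$.

Let $J(\mu)=\mu(f)-\frac\epsilon2Q_\rho(\mu)$. Since $\Phi_\rho(0)=1$, each step increases $J$ by

$$c\,(f-\epsilon\Phi_\rho*\mu)(\mathbf t)-\frac\epsilon2>\frac{3\epsilon}2 .$$

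After $m$ steps $\|\mu\|_1\le m$, so

$$\frac{3\epsilon m}2\le J(\mu)\le\epsilon m+\epsilon\sqrt{NQ_\rho(\mu)}-\frac\epsilon2Q_\rho(\mu)\le\epsilon m+\frac{\epsilon N}2 .$$

The process therefore stops after at most $N$ steps.

(b) Consider

$$\Psi(\mu,\rho)=\mu(f)-\epsilon\|\mu\|_1-\epsilon\sqrt{NQ_\rho(\mu)}.$$

It is concave in $\mu$. It is convex and continuous in $\rho$, which ranges over a weak* compact convex set. Under these conditions Fan's minimax theorem [1] gives $\min_\rho\sup_\mu\Psi=\sup_\mu\min_\rho\Psi$. The right side is at most $0$ by hypothesis. Thus (a) applies for some $\rho$ and yields a measure $\mu$.

Put $\Phi=\int_{(0,\infty)}g_v\,d\rho(v)$. The function $f-\epsilon\Phi*\mu$ belongs to $C_0(\mathbb R^d)$. It lies within $2\epsilon$ of the constant $\epsilon\rho(\{\infty\})\mu(1)$ off a finite set, and hence everywhere. Letting $|\mathbf x|\to\infty$ shows that this constant has modulus at most $2\epsilon$, which proves (b). ■

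It remains to replace $\Phi$ by Gaussians. The variances occurring in $\Phi$ may cover arbitrarily many scales. The next result shows that only the number of centers matters.

**Proposition 6.** *Let $N\ge2$ be an integer, and let $X\subset\mathbb R^d$ have at most $N$ points. Let*

$$F(\mathbf x)=\sum_{\mathbf t\in X}\int_0^\infty g_{\sigma^2}(\mathbf x-\mathbf t)\,d\rho_{\mathbf t}(\sigma),$$

*where the positive measures $\rho_{\mathbf t}$ have combined mass $W<\infty$. Then a sum of at most $CN\ln^2N$ Gaussians approximates $F$ uniformly to within $5W/N$.*

**Proof:** We may assume $W>0$.

*Step 1: two quadrature rules.* Consider $\int g_{\sigma^2}\,d\rho(\sigma)$, where $\rho\ge0$ has mass $m$ and is carried by an interval $I$.

Rule A places mass $m/k$ at each of the quantiles of $\rho/m$ of orders $(i-\frac12)/k$, $1\le i\le k$. These nodes lie in $I$, and the mass is preserved. For fixed $\mathbf x$ the integrand is monotone in $\sigma$, with values in $[0,1]$. The uniform error is therefore at most $m/k$.

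Rule B applies when $I\subset[\sigma_0,2\sigma_0]$. With $y=1-\sigma_0^2/\sigma^2\in[0,\frac34]$ and $a=|\mathbf x|^2/(2\sigma_0^2)$,

$$g_{\sigma^2}(\mathbf x)=e^{-a}\sum_{l\ge0}\frac{a^ly^l}{l!}.$$

By Carathéodory's theorem, some positive measure with at most $k$ atoms in $[\sigma_0,2\sigma_0]$ gives the same integrals as $\rho$ to $1,y,\dots,y^{k-1}$. The terms with $l\ge k$ sum to a number in $[0,(3/4)^k]$. For $k=\lceil4\ln N\rceil$ the uniform error is thus at most $m/N$.

*Step 2: merging centers.* For $r>0$, join two points of $X$ when their distance is at most $r$, and call the connected components $r$-clusters. Any two clusters, for any values of $r$, are nested or disjoint. Hence there are at most $2N-1$ distinct clusters.

For a cluster $Y$ fix a point $\mathbf t_Y\in Y$. Let $a_Y$ be the least $r\ge0$ at which $Y$ is connected. Let $b_Y=\operatorname{dist}(Y,X\setminus Y)$, with $b_X=\infty$. Then $\operatorname{diam}Y\le(N-1)a_Y$, and $Y$ is an $r$-cluster exactly when $a_Y\le r<b_Y$.

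Move each Gaussian of width $\sigma$ and center $\mathbf t$ to the center $\mathbf t_Y$, where $Y$ is the $(\sigma/N^2)$-cluster containing $\mathbf t$. The displacement is at most $\sigma/N$, and $g_{\sigma^2}$ is $(1/\sigma)$-Lipschitz. So $F$ changes by at most $W/N$. It becomes

$$\sum_Y\int g_{\sigma^2}(\mathbf x-\mathbf t_Y)\,d\rho_Y(\sigma),$$

where $\rho_Y$ is carried by $[N^2a_Y,N^2b_Y)$ and the combined mass is still $W$.

*Step 3: widths $\sigma\ge b_Y/N$.* This part of $\rho_Y$, which is absent for $Y=X$, is covered by $\lceil3\log_2N\rceil$ intervals of the form $[\sigma_0,2\sigma_0)$. Apply Rule B on each. Over all clusters this uses at most $CN\ln^2N$ Gaussians, with total error at most $W/N$.

*Step 4: widths $\sigma<b_Y/N$.* Let $m_Y$ be the mass of this part of $\rho_Y$. If $m_Y>0$, apply Rule A with $k=\lceil Nm_Y/W\rceil$. This uses at most $3N$ Gaussians in all, and the error $R_Y$ belonging to $Y$ satisfies $|R_Y|\le W/N$.

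We show that these errors do not accumulate. Define the shell

$$\Omega_Y=\{\mathbf x:\ Na_Y<|\mathbf x-\mathbf t_Y|<b_Y/2\}.$$

All widths occurring in $R_Y$ lie in $[N^2a_Y,b_Y/N)$. If $|\mathbf x-\mathbf t_Y|\le Na_Y$, the corresponding Gaussians take values in $[1-\frac1{2N^2},1]$. If $|\mathbf x-\mathbf t_Y|\ge b_Y/2$, they take values in $[0,e^{-N^2/8}]\subset[0,2/N]$. Since Rule A preserves mass, $|R_Y|\le2m_Y/N$ outside $\Omega_Y$.

The shells are pairwise disjoint. For disjoint clusters $Y,Z$ this follows from $|\mathbf t_Y-\mathbf t_Z|\ge\max(b_Y,b_Z)$. If $Z\subsetneq Y$, then $b_Z\le a_Y$, so each $\mathbf x\in\Omega_Z$ satisfies

$$|\mathbf x-\mathbf t_Y|<a_Y/2+(N-1)a_Y\le Na_Y$$

and lies outside $\Omega_Y$. Therefore $\sum_Y|R_Y|\le3W/N$ everywhere. Adding the errors from Steps 2, 3 and 4 gives $5W/N$. ■

**Proof of Theorem 2:** We may assume $\lambda\ne0$. Since $K$ is even, $\mu(f)=\int(K*\mu)\lambda$. Proposition 4 therefore gives

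$$|\mu(f)|\le A\,\|\mu\|_1^{1-\theta}\|\mu\|_*^\theta\qquad(\mu\in\mathcal M), \tag{11}$$

with $A=C_p\|K\|_{L^q}\|\lambda\|_{L^p}$. Let $N\ge2$ be an integer and put $\epsilon=AN^{-\theta/2}=AN^{-1/p^*}$. Then

$$\mu(f)\le\epsilon\,\|\mu\|_1^{1-\theta}\big(\sqrt N\|\mu\|_*\big)^\theta\le\epsilon\|\mu\|_1+\epsilon\sqrt N\|\mu\|_* .$$

Proposition 5(b) with $N=n$ proves (ii).

For (i), apply Proposition 6 separately to the positive and the negative terms of the approximant $\epsilon\Phi*\mu$. Their combined mass is at most $\epsilon N$. We obtain a sum of at most $C'N\ln^2N$ Gaussians within $9\epsilon$ of $f$, where $C'\ge3$ is absolute.

Take $N=\lfloor n/(C'\ln^2n)\rfloor$. If $N\ge2$, this sum belongs to $\mathcal G_n$, and (i) follows. If $N<2$, then $(\ln^2n)/n>1/(2C')$, and (i) follows from $\|f\|_{L^\infty}\le A$. ■

**Remark.** For $p>1$, Theorem 2 fails if only translates of $K$ are allowed, so it cannot be obtained by sampling the integral $K*\lambda$. Take $K=h_1$ and $\lambda=h_{p-1}/\|h_{p-1}\|_{L^p}$, so that $f=\|K\|_{L^q}\,g_p$. If $n<d$, some line through the origin is orthogonal to all $n$ centers. On this line every combination of the translates is a multiple of $g_1$. Its distance from $f$ is therefore at least $c_p\|K\|_{L^q}$.

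## 4. Applications

**Definition 4.** *For $s>0$ the Bessel kernel is*

$$G_s=\int_0^\infty h_v\,d\nu_s(v),\qquad d\nu_s(v)=\frac{2^{-s/2}}{\Gamma(s/2)}\,v^{s/2-1}e^{-v/2}\,dv .$$

*The Sobolev space $\mathcal L_s^p(\mathbb R^d)$ consists of the functions $f=(I-\Delta)^{-s/2}\lambda=G_s*\lambda$ with $\lambda\in L^p$. Its norm is $\|f\|_{\mathcal L^p_s}=\|\lambda\|_{L^p}$ (see [19]). For $s>d/p$ we put*

$$\delta=\min\Big(1,\ \frac sd-\frac1p\Big).$$

**Corollary 7.** *Let $1\le p<\infty$, $s>d/p$, $n\ge2$ and $f\in\mathcal L_s^p(\mathbb R^d)$. Then*

$$E_n(f)\le C_p\,\|G_s\|_{L^q}\|f\|_{\mathcal L^p_s}\left(\frac{\ln^2n}n\right)^{1/p^*}. \tag{12}$$

*If $1\le p\le2$, then also*

$$E_n(f)\le C\,\delta^{-5/2}\,\|G_s\|_{L^q}\|f\|_{\mathcal L^p_s}\;n^{-1/2}. \tag{13}$$

For $1<p\le2$ and $s>d$ we have $\delta\ge1/q$. For these $p$, (13) is thus free of both the dimension and the logarithm throughout the range of $s$ treated in [10].

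**Proof:** Let $\alpha=(s-d/p)/2\ge\delta d/2$. By (2), the measure $\|h_v\|_{L^q}\,d\nu_s(v)$ is a multiple of $v^{\alpha-1}e^{-v/2}dv$. Its mass $W=\sum_jw_j$ is finite, and $\|G_s\|_{L^q}\le W$. Hence $G_s$ is a mixture kernel, and Theorem 2 gives (12).

*Step 1: concentration of the $w_j$.* This step is valid for every $p$. After division by $W$, the above measure is a gamma distribution with shape $\alpha$ and mean $2\alpha$. By the Chernoff bound, the tail of $\ln(v/2\alpha)$ beyond $y$, on either side of $0$, has probability at most $\exp(-\alpha(e^y-1-y))$. Also $e^y-1-y\ge\frac13\min(y^2,|y|)$ for all real $y$.

Let $I_{j_0}$ be the block containing $2\alpha$. Taking $y=\pm l/\sqrt d$ gives

$$\sum_{|j-j_0|>l}w_j\le2We^{-\delta l/6}\qquad(l=0,1,2,\dots).$$

In particular, half of the mass lies in at most $C/\delta$ blocks. We conclude that

$$\max_jw_j\ge c\,\delta W,\qquad B:=\sum_jw_j^{2/3}\le C\delta^{-1}W^{2/3}. \tag{14}$$

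Together with (6), this yields $B^{3/2}\le C\delta^{-5/2}\|G_s\|_{L^q}$.

*Step 2: two variances for each block.* Let $p\le2$ and $\|\lambda\|_{L^p}=1$. Put $f_j=K_j*\lambda$, so that $f=\sum_jf_j$ uniformly. Let $\rho_j$ give mass $\frac12$ to each of $p\tau_j$ and $p\tau_{j+1}$.

Write $v\in I_j$ as $a\tau_j+(1-a)\tau_{j+1}$. Hölder's inequality in (3), followed by (4), gives

$$Q_{pv}(\mu)\le e^{1/16}\,Q_{p\tau_j}(\mu)^a\,Q_{p\tau_{j+1}}(\mu)^{1-a}\le2e^{1/16}Q_{\rho_j}(\mu).$$

By (8), $\mu(f_j)\le\frac32w_j\,Q_{\rho_j}(\mu)^{1/2}$. Apply Proposition 5(a) to $f_j$ with

$$N_j=\frac{n\,w_j^{2/3}}{2B},\qquad \epsilon_j=\frac32\,w_jN_j^{-1/2}.$$

Each translate of $\Phi_{\rho_j}$ consists of two Gaussians, so at most $\sum_j2N_j=n$ Gaussians are used. The total error is at most $\sum_j2\epsilon_j=3\sqrt2\,B^{3/2}n^{-1/2}$. This proves (13). ■

Girosi's argument applies to any finite mixture of Gaussians with varying centers and variances. The dimension can be removed in this generality as well.

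**Corollary 8.** *Let $\Lambda$ be a signed measure on $\mathbb R^d\times(0,\infty)$ with finite total variation $\|\Lambda\|_1$, and let $f(\mathbf x)=\int g_v(\mathbf x-\mathbf t)\,d\Lambda(\mathbf t,v)$. For $n\ge2$,*

$$E_n(f)\le C\,\|\Lambda\|_1\,\frac{\ln n}{\sqrt n}.$$

**Proof:** We have $f\in C_0(\mathbb R^d)$. Proposition 3 with $p=1$ gives $|g_v*\mu|\le\|\mu\|_*$. So (11) holds with $\theta=1$ and $A=\|\Lambda\|_1$. The proof of Theorem 2 used no other property of $f$. ■

We now show that the exponents in Corollary 7 are the right ones for $p>1$. Define the relative worst-case error

$$\mathcal E_n(d,s,p)=\frac{\sup\{E_n(f):\|f\|_{\mathcal L^p_s}\le1\}}{\|G_s\|_{L^q}} .$$

We use two known facts.

- A nonzero linear combination of $n$ univariate Gaussians with distinct variances has at most $2n-2$ zeros (Kalai, Moitra and Valiant [8]).
- If $M\ge m$, then $M$ real polynomials of degree at most $D$ in $m$ variables realize at most $(8eDM/m)^m$ sign vectors in $\{-1,0,1\}^M$ (Warren [20], in the form given in [4]).

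Sign counting was applied to radial approximation by Maiorov [11].

**Theorem 9.** *Let $s>d/p$.*

*(i) For $1\le p<\infty$ and all $d,n\ge1$, $\ \mathcal E_n(d,s,p)\ge(2n)^{-1/p}$.*

*(ii) For $1<p\le2$ and $d\ge2n+2$, $\ \mathcal E_n(d,s,p)\ge c_p\,\delta\,n^{-1/2}$.*

*(iii) For $1<p<2$ and $\beta>\frac12$ there are $a>0$ and $d_0$, depending only on $p$ and $\beta$, such that*

$$\sup_{n\ge1}\,n^\beta\,\mathcal E_n(d,s,p)\ge\delta\,e^{ad}\qquad(d\ge d_0).$$

**Proof:** *Step 1: part (i).* Fix $0<\eta<1$. Choose $\lambda_0$ with compact support and $\|\lambda_0\|_{L^p}=1$, such that $f_0=G_s*\lambda_0$ satisfies $f_0(0)>(1-\eta)\|G_s\|_{L^q}$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and put

$$f(\mathbf x)=(2n)^{-1/p}\sum_{l=1}^{2n}(-1)^lf_0(\mathbf x-lR\mathbf e_1).$$

For large $R$, $f$ has Sobolev norm $1$. Its values at the points $lR\mathbf e_1$ alternate in sign and exceed $(1-\eta)(2n)^{-1/p}\|G_s\|_{L^q}$ in modulus.

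Any $S\in\mathcal G_n$ with error below this number alternates strictly in sign at the same points. A small perturbation makes its variances distinct and preserves the alternation. Its restriction to the line $\mathbb R\mathbf e_1$ then has at least $2n-1$ zeros, which is impossible. Let $\eta\to0$.

*Step 2: test functions for $1<p\le2$.* By (14) we can choose $j$ with $w_j\ge c\delta\|G_s\|_{L^q}$. Put $\tau=\tau_j$ and $u=(p-1)\tau$. Let $P$ be a homogeneous harmonic polynomial of degree $k\ge1$ with $\|P\|_{L^2(\gamma)}=1$. Since $p\le2$,

$$\|Ph_u\|_{L^p}=(u/p)^{k/2}\|P\|_{L^p(\gamma)}\|h_u\|_{L^p}\le(u/p)^{k/2}\|h_u\|_{L^p}.$$

The identity

$$h_v(\mathbf x-\mathbf t)\,h_u(\mathbf t)=h_{u+v}(\mathbf x)\;h_{uv/(u+v)}\Big(\mathbf t-\frac u{u+v}\mathbf x\Big)$$

and the mean value property of $P$ give

$$G_s*(Ph_u)(\mathbf x)=P(\mathbf x)\int_0^\infty\Big(\frac u{u+v}\Big)^kh_{u+v}(\mathbf x)\,d\nu_s(v).$$

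The integrand is positive and radial in $\mathbf x$. For $v\in I_j$ we have $p\tau\le u+v\le ep\tau$. On the sphere $|\mathbf x|^2=kp\tau$, the integrand for such $v$ is therefore at least $(eq)^{-k}e^{-k/2}h_{u+v}(0)$.

Let $f=G_s*(Ph_u)/\|Ph_u\|_{L^p}$, which has Sobolev norm $1$. By (5),

$$f(\sqrt{p\tau}\,\mathbf y)=A\,P(\mathbf y)\qquad\text{whenever }|\mathbf y|^2=k, \tag{15}$$

where the constant $A$ satisfies

$$A\ge e^{-1/16}\,w_j\,(pq)^{k/2}(eq)^{-k}e^{-k/2}\ge c\,\delta\,\kappa^k\|G_s\|_{L^q},\qquad \kappa=e^{-2}\sqrt{p-1}. \tag{16}$$

*Step 3: part (ii).* Take $k=2$ and

$$P(\mathbf y)=\frac1{2\sqrt{n+1}}\Big(\sum_{l=1}^{n+1}y_l^2-\sum_{l=n+2}^{2n+2}y_l^2\Big).$$

Given $S\in\mathcal G_n$, choose $\mathbf y^+$ supported on the first group of coordinates and $\mathbf y^-$ on the second. We can take both orthogonal to all $n$ centers, with $|\mathbf y^\pm|^2=2$. Then $S$ takes the same value at the two points $\sqrt{p\tau}\,\mathbf y^\pm$. By (15), $f$ takes the values $\pm A/\sqrt{n+1}$ there. So $E_n(f)\ge A/\sqrt{n+1}$, and (16) gives (ii).

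*Step 4: part (iii).* Choose $0<b<\frac12$ with $\kappa\,b^{1/2-\beta}\ge e$, and set

$$k=\lfloor bd\rfloor,\qquad M=\binom dk,\qquad n=\Big\lfloor\frac M{16d^2}\Big\rfloor .$$

Then $M\ge(d/k)^k\ge b^{-k}$, and $n\ge M/(32d^2)$ for large $d$. For signs $\zeta_J=\pm1$ indexed by the $k$-element subsets $J$ of $\{1,\dots,d\}$, take

$$P(\mathbf y)=M^{-1/2}\sum_J\zeta_J\prod_{l\in J}y_l .$$

Restrict all functions to the points $\sqrt{p\tau k/d}\;\omega$, with $\omega\in\{-1,1\}^d$. By (15), the coefficient of $\prod_{l\in J}\omega_l$ in $f$ is $A(k/d)^{k/2}M^{-1/2}\zeta_J$.

On this cube every $S\in\mathcal G_n$ has the form $\sum_{i=1}^nc_i\prod_{l=1}^d(1+z_{il}\omega_l)$. Its corresponding coefficients are $\sum_ic_i\prod_{l\in J}z_{il}$. These are $M$ polynomials of degree $k+1\le m$ in $m=n(d+1)\le M$ variables. For $d\ge11$, the number of their sign vectors is at most

$$(8eM)^m\le(8e\,2^d)^m\le e^{dm}<e^{M/8}.$$

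By Hoeffding's inequality, a uniformly random $\zeta$ agrees with a given sign vector in at least $3M/4$ places with probability at most $e^{-M/8}$. Some $\zeta$ therefore differs from each of these sign vectors in at least $M/4$ places. For this $\zeta$, Parseval's identity on the cube gives

$$E_n(f)\ge\tfrac12A\,(k/d)^{k/2}\ge\tfrac12A\,M^{-1/2}.$$

By (16),

$$n^\beta\,\mathcal E_n(d,s,p)\ge c\,\delta\,\kappa^kM^{\beta-1/2}(32d^2)^{-\beta}\ge c\,\delta\,e^k(32d^2)^{-\beta}.$$

For large $d$ this exceeds $\delta e^{bd/2}$. ■

**Remark.** In high dimension the lower bounds extend to all sums $S=\sum_{i=1}^n\phi_i(|\mathbf x-\mathbf t_i|)$ with arbitrary continuous profiles $\phi_i$. Step 3 applies without change.

For an analogue of (i), let $d\ge n+2$ and $f(\mathbf x)=(n+1)^{-1/p}\sum_{l=1}^{n+1}f_0(\mathbf x-R\mathbf e_l)$. The centers lie in an $n$-dimensional subspace $V$. The squared lengths of the projections of the $\mathbf e_l$ onto $V$ sum to at most $n$, so some $R\mathbf e_l$ is at distance at least $R/\sqrt{n+1}$ from $V$. Rotating this point about $V$ traces a circle on which $S$ is constant. The circle contains a point whose distance from all the $R\mathbf e_l$ is at least a fixed multiple of $R$, depending only on $n$. Letting $R\to\infty$ and then $\eta\to0$ gives the relative lower bound $\frac12(n+1)^{-1/p}$.

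Thus for every $1<p<\infty$, the order $n^{-1/p^*}$ in Theorem 2(ii) is exactly the best dimension-free order for radial networks.

## 5. Conclusion

The factor $\sqrt d$ in the estimates of [2] and [10], and the weight in [10], are not intrinsic to approximation by Gaussians. At relative accuracy $\epsilon$, a Sobolev function requires at most $C_p\,\epsilon^{-\max(p,2)}\ln^2(2/\epsilon)$ Gaussians, whatever the dimension and however close $s$ is to $d/p$. Each Gaussian has $d+2$ parameters, so the total number of parameters is linear in $d$.

Three questions are not settled here. We do not know whether the logarithm in (12) is needed when $p>2$, or when $s/d$ approaches $1/p$. For $p=1$ we do not claim that the exponent $\frac12$ is optimal. Finally, the centers in Proposition 5 are chosen by an explicit rule once the profile $\Phi_\rho$ is known, but we give no bound on the cost of finding a point where the residual is large.
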